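# Rounding the Split Closures of the PESP Polytope on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the flip polytope of the Periodic Event Scheduling Problem (PESP), which is its first split closure, can be from the convex hull of the feasible tensions. We say that a relaxation rounds if each of its points is a convex combination of periodic tensions that miss the lower and upper bound of every activity by at most a constant multiple of its span. The constant may depend on the class of networks, but not on their size, the bounds, or the period time. Our main result determines, for every minor-closed class, which split closures round. The flip polytope rounds if and only if the class omits a projective-planar graph. The second closure rounds whenever the class omits any graph. On the class of all graphs, no fixed closure rounds. For planar networks the constant is at most 3. For every proper minor-closed class we also obtain a polynomial-time algorithm that either proves infeasibility or finds a timetable within the widened bounds whose weighted tension is at most the original optimum. On general networks, this task is NP-hard for every constant.

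**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Mathematics of computing → Graph theory; Applied computing → Transportation

**Keywords and phrases** Periodic Event Scheduling Problem, Flip Inequalities, Split Closure, Graph Minors

## 1 Introduction

A periodic timetable places arrivals and departures on a clock so that the time between related events stays within given bounds. The standard model for this task is the *periodic event scheduling problem* (PESP) of Serafini and Ukovich [24]. Deciding its feasibility is NP-hard on planar networks, where it contains 3-coloring [22], and on networks of bounded treewidth [16]. Its linear relaxation is a box, so exact methods depend heavily on cutting planes.

The classical cuts are the *cycle inequalities* [22] and the *change-cycle inequalities* [20]. Lindner and Liebchen [14] unified them as *flip inequalities*. They showed that the resulting polytope $P_{\rm flip}$ has every vertex of the integer hull $P_{\rm IP}$ as a vertex, and that the two coincide on cactus graphs. Lindner and Masing [15] identified $P_{\rm flip}$ with the split closure. Beyond cactus graphs, exactness fails quickly. There is an infeasible instance on a wheel with $P_{\rm flip}\neq\emptyset$ [14], which Liebchen and Swarat [13] had refuted by a second round of Chvátal cuts. This leaves open what a fractional point of $P_{\rm flip}$ says about actual timetables, and what further rounds add.

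In this paper we measure the error on each activity against its *span*, the difference between its upper and lower bound. For every minor-closed class of networks, we determine whether a given number of rounds of split cuts keeps this error bounded, for all period times and all activity bounds.

| Minor-closed class | Bounded error is reached |
|---|---|
| omits a projective-planar graph | by the flip inequalities |
| contains all projective-planar graphs, but not all graphs | after two rounds, but not after one |
| all graphs | after no fixed number of rounds |

For instance, one round suffices on $K_r$-minor-free networks exactly when $r\le 6$, and two rounds suffice for every $r$. On a planar network, $P_{\rm flip}\ne\emptyset$ implies that a timetable exists once every interval is widened about its center to four times its length. The proof also gives a polynomial-time rounding algorithm on every proper minor-closed class. These guarantees relax both bounds of an activity, and our constants outside the planar case are very large.

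The closest earlier results concern circular coloring, which is PESP with identical intervals centered at half the period. Large girth forces circular chromatic number close to 2 in minor-free graphs [8]. Large odd girth does so in planar graphs [10] and in graphs of bounded treewidth [11], but not in the projective plane [25]. DeVos et al. [5] analyze the role of orientability for embedded graphs of large edge-width, by means of local tensions. Our negative examples come from this literature. The positive results must deal with arbitrary intervals of very different lengths, with short non-contractible cycles, and with the apices, vortices and clique-sums of the graph minor structure theorem.

Section 2 introduces the polytopes and the graph-theoretic tools. Section 3 contains the classification and the examples, and Section 4 the algorithm. We conclude in Section 5. Three lemmas are proved in the appendix.

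## 2 Polyhedral and Graph-Theoretic Basics

### 2.1 The Periodic Event Scheduling Problem

An instance $(G,T,\ell,u,w)$ consists of a weakly connected digraph $G=(V,A)$, a period time $T\in\mathbb N$, bounds $\ell,u\in\mathbb Z^A$, and rational weights $w\ge0$. The *spans* $s:=u-\ell$ satisfy $0\le s<T$. Graph-theoretic terms refer to the underlying undirected graph, and parallel arcs are ignored for membership in a graph class.

For $\theta\in\mathbb R^A$ and a walk $W$, let $\theta(W)$ be the sum of $\theta$ along $W$, with backward arcs counted negatively. Lengths of walks are summed without signs. For $g\in\mathbb R^V$ put $(\delta g)_{ij}:=g(j)-g(i)$. A *circulation* is a vector $\gamma\in\mathbb Z^A$ satisfying flow conservation.

A vector $x\in\mathbb R^A$ is *periodic* if $\gamma^\top x\in T\mathbb Z$ for all circulations $\gamma$. Equivalently, $x\equiv\delta\pi \pmod T$ for a *timetable* $\pi\in[0,T)^V$. PESP asks for a periodic $x$ with $\ell\le x\le u$, a *feasible tension*, that minimizes $w^\top x$. The slacks and cycle offsets of [14] are affine functions of $x$, so we work with $x$ alone.

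### 2.2 Flip and Split Closures

▶ **Definition 1.** *Let $P^{(0)}:=P_{\rm LP}:=\{x\mid \ell\le x\le u\}$, and define the split closures by*
$$P^{(k+1)}:=\bigcap_{\gamma\text{ circulation}}\operatorname{conv}\{x\in P^{(k)}\mid \gamma^\top x\in T\mathbb Z\}.$$
*For $C\ge0$ let*
$$P_{\rm IP}^C:=\operatorname{conv}\{x \text{ periodic}\mid \ell-Cs\le x\le u+Cs\},\qquad P_{\rm IP}:=P^0_{\rm IP}.$$

For a vertex $v$ of $P_{\rm LP}$ and a circulation $\gamma$, let $\alpha\in[0,T)$ be the residue of $-\gamma^\top v$ modulo $T$. The *flip inequality* for $(\gamma,v)$ is
$$(T-\alpha)\sum_a\big(\gamma_a(x_a-v_a)\big)^+ +\alpha\sum_a\big(\gamma_a(x_a-v_a)\big)^-\ \ge\ \alpha(T-\alpha).$$
These inequalities define $P_{\rm flip}\subseteq P_{\rm LP}$, and $P_{\rm flip}=P^{(1)}$ by [15, Theorem 3.1]. In [14], only $\gamma\in\{0,\pm1\}^A$ is allowed. Our positive results on $P_{\rm flip}$ use only simple cycles, so all statements hold for that version too.

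### 2.3 Known Results on Graphs

A minor-closed class is *proper* if it omits some graph. Surfaces are closed and connected. The diameter of a vertex set is measured in the ambient graph. With unit lengths, a connected set covered by sets of diameters $d_1,\dots,d_k$ has diameter at most $\sum_i(d_i+1)$.

▶ **Definition 2.** *A graph $G$ is* $k$-nearly embeddable *in a surface $\Sigma$ if there is a set $Z$ of at most $k$* apices *such that $G-Z$ is an edge-disjoint union $G_0\cup G_1\cup\dots\cup G_k$ with the following properties.*

- *$G_0$ is drawn in $\Sigma$, and meets $k$ disjoint closed discs only in vertices on their boundaries.*
- *The* vortices *$G_1,\dots,G_k$ are disjoint and possibly empty. The vertices shared by $G_i$ and $G_0$ are those on the $i$-th disc, say $z_1,\dots,z_r$ in order.*
- *$G_i$ has a path-decomposition with bags $V_{z_1},\dots,V_{z_r}$ of size at most $k$, where $z_j\in V_{z_j}$.*

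The *adhesion sets* of a tree-decomposition are the intersections of adjacent bags. The *torso* of a bag is its induced subgraph with the incident adhesion sets made complete.

▶ **Theorem 3** ([23]). *For every non-planar graph $H$ there is a $k$ such that every $H$-minor-free graph has a tree-decomposition with adhesion sets of size at most $k$, each of whose torsos is $k$-nearly embeddable in a surface in which $H$ does not embed.*

The *quotient* of a graph by a partition into connected parts is the simple graph obtained by contracting the parts.

▶ **Theorem 4** (Shortcut partitions, [3, Theorem 1.2]). *For every proper minor-closed class there is a $b$ with the following property. Given a graph of the class with non-negative lengths and $D>0$, there is a partition into connected parts of diameter at most $D$ such that vertices at distance at most $D$ lie in parts at most $b$ edges apart in the quotient.*

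Edges of length zero are accommodated by contracting them first. The next statements are for unit lengths.

▶ **Theorem 5.**

1. ([2, Theorem 1.4]) *For all $k,r$ there is a $D$ such that every graph of treewidth at most $k$ has a red/blue vertex coloring in which every monochromatic set that is connected by steps of distance at most $r$ has diameter at most $D$.*
2. ([6], by bounded layered treewidth) *In a graph that is $k$-nearly embeddable in $\Sigma$ without apices, a subgraph of diameter $D$ has treewidth bounded in terms of $k$, $\Sigma$ and $D$.*

Finally, consider a graph with edge capacities and a positive threshold. Call a vertex set *light* if its cut has capacity below the threshold. The *classes* are the maximal vertex sets that no light set splits.

▶ **Lemma 6.** *A function from the vertices to an abelian group sums to zero on all light sets if and only if it sums to zero on all classes.*

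**Proof.** Light sets are unions of classes. Conversely, the classes are the components of a Gomory–Hu tree [9] after deleting its edges of value below the threshold. So the complement of a class is a disjoint union of light sets, and the whole vertex set is light. ◀

## 3 Rounding the Closures

### 3.1 The Classification

For $x\in P_{\rm LP}$, put $\lambda_a(x):=s_a$ if $\ell_a<x_a<u_a$, and $\lambda_a(x):=0$ otherwise.

▶ **Definition 7.** *A point $x\in P_{\rm LP}$ is* $C$-roundable *if it is a convex combination of periodic vectors $x'$ with $|x'_a-x_a|\le C\lambda_a(x)$ for all $a\in A$.*

Such a point lies in $P^C_{\rm IP}$. Moreover, its rounding does not move any activity that is at one of its bounds.

▶ **Theorem 8.** *Let $\mathcal G$ be a minor-closed class, and consider PESP instances whose networks belong to $\mathcal G$.*

*(a) If $\mathcal G$ is proper, there is a $C=C(\mathcal G)$ such that every point of $P^{(2)}$ is $C$-roundable. In particular, $P_{\rm IP}\subseteq P^{(2)}\subseteq P_{\rm IP}^C$.*

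*(b) If $\mathcal G$ omits a projective-planar graph, the same holds for $P_{\rm flip}$.*

*(c) If $\mathcal G$ contains all projective-planar graphs, then for every $C$ there is an instance with $P_{\rm flip}\neq\emptyset=P^C_{\rm IP}$.*

*(d) If $\mathcal G$ contains all graphs, then for all $k$ and $C$ there is an instance with $P^{(k)}\ne\emptyset=P^C_{\rm IP}$.*

▶ **Theorem 9.** *On a planar network, every $x\in P_{\rm flip}$ is $3$-roundable, and there is a periodic $x'$ with $|x'-x|\le\frac32\lambda(x)$. The constant $\frac32$ cannot be replaced by a number below $1$.*

### 3.2 From Cuts to Lifts

We scale the period to 1. Throughout, $\Lambda$ is one of the groups $\{0\}$ and $\mathbb Z$, and $\equiv$ denotes congruence modulo 1 unless stated otherwise.

A *lift* of $\theta\in\mathbb R^A$ is a vector $\xi$ with $\xi(W)\equiv\theta(W)$ for all closed walks $W$. Equivalently, $\xi\equiv\theta+\delta g$ for some $g\in[0,1)^V$. The lift is *strict* if $\xi\equiv\theta$. Subtracting $\delta g$ makes any lift strict. This changes each entry by less than 1 and preserves all sums along closed walks.

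The positive parts of Theorem 8 rest on the following statement.

▶ **Theorem 10.** *Let $\mathcal G$ be minor-closed. Suppose that $\Lambda=\{0\}$ and $\mathcal G$ is proper, or that $\Lambda=\mathbb Z$ and $\mathcal G$ omits a projective-planar graph. Then there is a $C_0$ such that the following holds for every $G\in\mathcal G$ with lengths $\lambda\ge0$. If $\theta(W)\in\Lambda$ for all closed walks $W$ of length less than $1$, then $\theta$ has a lift $\xi$ with $|\xi|\le C_0\lambda$.*

The two choices of $\Lambda$ correspond to the two rounds of cuts.

▶ **Lemma 11.** *Let $x\in P_{\rm flip}$ and $\Lambda=\mathbb Z$, or let $x\in P^{(2)}$ and $\Lambda=\{0\}$. Then there is a $\theta\equiv x/T$ with $\theta(W)\in\Lambda$ for all closed walks of $\lambda(x)$-length less than $T$.*

**Proof.** It suffices to consider cycles. Call a cycle *short* if its $\lambda(x)$-length is less than $T$, and let $F$ be the smallest face of $P_{\rm LP}$ containing $x$. For a short cycle $\gamma$, let $v$ and $v'$ be vertices of $F$ minimizing and maximizing $\gamma^\top(\cdot)$. On $F$, the flip inequalities for $(\gamma,v)$ and $(-\gamma,v')$ read
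$$T\lceil\gamma^\top v/T\rceil\le\gamma^\top x'\le T\lfloor\gamma^\top v'/T\rfloor .$$
Since $\gamma^\top(v'-v)<T$, the value $\gamma^\top x'$ is the same multiple of $T$ for all $x'\in P_{\rm flip}\cap F$. For $\Lambda=\mathbb Z$ we may thus take $\theta=x/T$.

Now let $x\in P^{(2)}$. Let $M$ be the lattice of circulations, and let $M_0$ consist of those in the real span of the short cycles. For $\gamma\in M_0$, the function $\gamma^\top(\cdot)$ is constant on $P_{\rm flip}\cap F$. The point $x$ is a convex combination of points $x'\in P_{\rm flip}$ with $\gamma^\top x'\in T\mathbb Z$, and these points lie in $F$. Hence $\gamma^\top x\in T\mathbb Z$.

As $M/M_0$ is torsion-free, the homomorphism $\gamma\mapsto\gamma^\top x/T$ on $M_0$ extends to a homomorphism $M\to\mathbb Z$. Using a fundamental cycle basis, write the extension as $\gamma\mapsto\gamma^\top p$ with $p\in\mathbb Z^A$. Take $\theta=x/T-p$. ◀

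**Proof of Theorem 8(a) and (b).** Take $\theta$ from Lemma 11. Every integer multiple $j\theta$ satisfies the hypothesis of Theorem 10 for the lengths $\lambda(x)/T$. Let $\xi_j$ be the resulting lift, with $\xi_0=0$, and set
$$x^j:=x-T(\xi_j-\xi_{j-1})\qquad(j\ge1).\tag{1}$$
Since $\xi_j-\xi_{j-1}$ is a lift of $\theta$, the vector $x^j$ is periodic. Moreover $|x^j-x|\le2C_0\lambda(x)$. The mean of $x^1,\dots,x^n$ is $x-T\xi_n/n$, which tends to $x$. The periodic vectors in a box form a compact set, whose convex hull is closed. So $x$ is $2C_0$-roundable. ◀

### 3.3 Tame Classes

We reduce Theorem 10 to a property of unweighted simple graphs, oriented arbitrarily. A vector $\theta$ is *$(\Lambda,L)$-closed* if $\theta(W)\in\Lambda$ for all closed walks with at most $L$ arcs. We abbreviate $(\{0\},h)$-closed to *$h$-closed*. A vector is *$B$-exact* on a subgraph if it equals $\delta\psi$ there, for some $\psi$ with $|\psi|\le B$.

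▶ **Definition 12.** *A class of graphs is* $\Lambda$-tame *if for every $h\ge1$ there are integers $L\ge2$ and $B\ge1$ such that, on every graph of the class, every $(\Lambda,L)$-closed vector has an $h$-closed lift $\xi$ with $\|\xi\|_\infty\le B$.*

A $\mathbb Z$-tame class is $\{0\}$-tame, and finite unions of $\Lambda$-tame classes are $\Lambda$-tame.

▶ **Lemma 13.** *Let $G$ have non-negative lengths, and let $H\subseteq G$ have only arcs of length at most $D$. Partition $H$ into connected parts of diameter at most $D$ in $G$. Suppose that the quotient $Q$ belongs to a $\Lambda$-tame class, with constants $L,B$ for some $h\ge2b+1$. Suppose also that $\theta(W)\in\Lambda$ for all closed walks in $G$ of length at most $3DL$.*

*Then $\theta|_H$ has an $h$-closed lift $\xi$ with $\|\xi\|_\infty\le B$ that is $bB$-exact on every subgraph of $H$ whose image has diameter at most $b$ in $Q$.*

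**Proof.** Fix a center in each part, and a shortest path in $G$ from it to each vertex of the part. For an arc $a=ij$ of $H$, let $\theta'_a$ be the sum of $\theta$ along the resulting walk from the center of $i$ via $a$ to the center of $j$. This walk has length at most $3D$, and $\theta'-\theta$ is of the form $\delta g$.

Inside a part, $\theta'_a\in\Lambda$. Two arcs between the same parts, read in the same direction, have values differing by an element of $\Lambda$. Keeping one arc for each edge of $Q$ gives a $(\Lambda,L)$-closed vector on $Q$. Let $\xi_Q$ be its lift from Definition 12. Pull $\xi_Q$ back to $H$, with value zero inside the parts. This is an $h$-closed lift of $\theta|_H$.

For exactness, fix a part meeting the given subgraph. Let $\psi(v)$ be the sum of $\xi_Q$ along a shortest path in $Q$ from this part to the part of $v$. Then $|\psi|\le bB$, and $\xi=\delta\psi$ on the subgraph because $\xi_Q$ is $(2b+1)$-closed. ◀

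The next two lemmas are proved in the appendix. The first adapts the buffered cop decomposition of [3] to paths that may be long but have small diameter. The second uses McShane's formula for extending Lipschitz functions.

▶ **Lemma 14.** *For all $k,D$ there is a $D'$ such that the following holds. Let $G$ have unit lengths, and let $H\subseteq G$ have treewidth less than $k$. Then $H$ has a partition into connected parts of diameter at most $D'$ in $G$, such that the ends of every path of $H$ with diameter at most $D$ in $G$ lie in parts at most $2^k$ edges apart in the quotient.*

▶ **Lemma 15.** *Let $\mathcal C$ be $\Lambda$-tame and closed under deleting edges, and fix $k$. The graphs having a tree-decomposition with adhesion sets of size at most $k$ and torsos in $\mathcal C$ form a $\Lambda$-tame class.*

The central step deals with apices and vortices.

▶ **Proposition 16.** *If the graphs embeddable in $\Sigma$ form a $\Lambda$-tame class, then so do the graphs that are $k$-nearly embeddable in $\Sigma$, for every fixed $k$.*

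**Proof.** Fix $h$, and let $G$ be as in Definition 2. Here "bounded" means bounded in terms of $\Sigma$, $k$ and $h$. Choose $c$ such that $K_{3,c+1}$ does not embed in $\Sigma$, and put
$$m:=2k^2c(2h+1),\qquad R:=2m+2h+3.$$
Let $N_Z$ be the set of vertices within distance $h$ of $Z$. Let $N'$ be the set of vertices within distance $h$ of a vortex in $G-Z$, and put $N:=N_Z\cup N'$. Every arc, and every closed walk with at most $h$ arcs, lies in $G_0$ or in $G[N]$. We construct a lift on each of these two graphs and then make the lifts agree. We write $G_0[X]$ for $G_0[X\cap V(G_0)]$.

*Step 1: Levels.* In $G-Z$, add to each nonempty vortex, and to all its bags, a new vertex adjacent to the whole vortex. The new vertices together with $N'$ are covered by $k$ balls of radius $h+1$. Theorem 5(2), applied to each component they induce, shows that $G[N']$ has bounded treewidth. Color $G[N']$ by Theorem 5(1) with $r=2R$. For $v\in N$ define
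$$t(v):=\min\{R,\ \operatorname{dist}_{G[N]}(v,\ \text{red vertices}\cup N_Z)\}.$$
Let $N^-:=\{t<R\}$, $N^+:=\{t>0\}$ and $N^0:=N^-\cap N^+$.

The components of $G[N^+]$ are blue, so they have bounded diameter. Now delete from $N^-$ the vertices at distance less than $R$ from $N_Z$ in $G[N]$. Each remaining vertex is at distance less than $R$ from a red vertex within $G[N']$, so the remaining components have bounded diameter. A component of $G[N^-]$ is either one of these or lies within bounded distance of $Z$. Hence all components of $G[N^-]$ and $G[N^+]$ have diameter at most $D$ in $G$, for some bounded $D$.

*Step 2: A lift on the surface.* Partition $G_0[N']$ by Lemma 14, and make the other vertices of $G_0$ singletons. Then merge parts whenever they are joined by an arc of $G_0$ with both ends within distance $D+h$ of $Z$. A merged part is connected and within bounded distance of $Z$, so all parts have bounded diameter.

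A component of $G_0[N^\pm]$ either lies in $N'$, or meets $N_Z$ and then lies in a single part. In both cases its image in the quotient has bounded diameter. The quotient embeds in $\Sigma$. By Lemma 13, there is therefore a bounded $L\ge2D+1$ with the following property. For every $(\Lambda,L)$-closed $\theta$ on $G$, the restriction $\theta|_{G_0}$ has a bounded, strict, $h$-closed lift $\xi_0$ that is exact, with bounded potentials, on $G_0[N^-]$ and on $G_0[N^+]$. Fix such a $\theta$.

*Step 3: A lift near the apices and vortices.* In each component of $G[N^\pm]$, sum $\theta$ along shortest paths of $G$ from a fixed vertex. Since $L\ge2D+1$, this gives functions $g^\pm\colon N^\pm\to[0,1)$ with $\theta\equiv\delta g^\pm$ on $G[N^\pm]$. On each component of $G[N^0]$, the difference $g^--g^+$ is constant modulo 1. Change $g^-$ there by integers so that the difference is a constant in $[0,1)$.

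Now $\delta g^-$ and $\delta g^+$ together define a bounded strict lift $\xi_N$ on $G[N]$. It is $h$-closed, since a walk with at most $h<R$ arcs stays in $N^-$ or in $N^+$.

The difference $\eta_0:=\xi_0-\xi_N$ on $G_0[N]$ is integral. It equals $\delta\psi^\pm$ on $G_0[N^\pm]$ for bounded integer functions $\psi^\pm$. On each component $K$ of $G_0[N^0]$, the function $\psi^--\psi^+$ is a bounded integer constant $n_K$. It remains to extend $\eta_0$ to a bounded, integral, $h$-closed vector on $G[N]$.

*Step 4: Arranging the components in a forest.* The *nodes* are the components of $G_0[N^0]$, together with the other vertices of $G_0$ as singletons with $n_K:=0$. Add to $G_0$ the *rim edges* $z_jz_{j+1}$ along each disc, contract the nodes, and choose a rooted maximal spanning forest of the result.

Deleting a forest edge $e$ splits its tree into two *sides*. At most $c$ rim edges of any one disc join these sides. Otherwise, subdivide $c+1$ of them, join the new vertices to a point inside the disc, and contract each side. This draws $K_{3,c+1}$ in $\Sigma$. Let $S_e$ be the union of the bags at the ends of all rim edges joining the two sides. Then $|S_e|\le2k^2c$.

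Assign every arc of $G[N^0]$ to a node. An arc of $G_0$ is assigned to its component. An arc of a vortex is assigned to the node of some $z$ whose bag $V_z$ contains both its ends. We claim:

> (∗) If two arcs at a vertex $v$ are assigned to different nodes, then these nodes lie in one tree, and $v\in S_e$ for every edge $e$ of the path between them.

Indeed, $v$ then belongs to a vortex, and each of the two nodes contains a vertex $z$ on its disc with $v\in V_z$. For an arc of $G_0$, take $z=v$. The vertices $z$ with $v\in V_z$ form a path of rim edges. One edge of this path joins the two sides of $e$, which proves (∗).

*Step 5: The extension.* For every node $K$ we choose $f_K\colon\{0,\dots,R\}\to\mathbb Z$ with $f_K(0)=0$ and $f_K(R)=n_K$. Its *increments* $f_K(j+1)-f_K(j)$ will vanish outside $J_0:=\{h+1,\dots,R-h-2\}$, a set of $2m+1$ levels.

For a root, use the single increment $n_K$. For a node joined to its parent by $e$, let $J$ be the set of $j\in J_0$ with $|j-t(v)|\le h$ for some $v\in S_e\cap N$. Then $|J|\le m$. Copy the increments of the parent on $J$, put their negatives on $|J|$ other levels of $J_0$, and put $n_K$ on one further level. By induction, no increment exceeds $\max_K|n_K|$ in absolute value.

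For an arc $a=vv'$ assigned to $K$, set $\eta_a:=f_K(t(v'))-f_K(t(v))$. Set $\eta_a:=0$ on the other arcs of $G[N]$. Suppose that a closed walk in $G[N]$ with at most $h$ arcs passes between the levels $j$ and $j+1$, where $j\in J_0$. Then all its vertices satisfy $|t(v)-j|\le h$, so it lies in $N^0$. By (∗) and the copying rule, consecutive arcs are assigned to nodes with the same increment at $j$. The upward and downward passages therefore cancel. Thus $\eta$ is $h$-closed.

Finally, define $\psi$ on the vertices of $G_0[N]$ as $\psi^-$ where $t=0$, as $\psi^+$ where $t=R$, and as $\psi^--f_K\circ t$ on each component $K$ of $G_0[N^0]$. Put $\psi:=0$ on the rest of $N$. Since $f_K(1)=0$ and $f_K(R-1)=n_K$, we have $\eta+\delta\psi=\eta_0$ on all of $G_0[N]$. So $\xi_N+\eta+\delta\psi$ on $G[N]$ and $\xi_0$ on $G_0$ agree on their common arcs. Together they form a bounded $h$-closed lift of $\theta$. ◀

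Orientability enters only in the next statement.

▶ **Proposition 17.** *The graphs embeddable in a fixed surface form a $\{0\}$-tame class. If the surface is orientable, the class is $\mathbb Z$-tame.*

**Proof.** We treat orientable surfaces by induction on the genus $g$. Fix $h$. We may assume that $G$ is connected and has genus exactly $g$, so that its embedding is cellular. If $G$ has a non-separating cycle with at most $h$ arcs, then deleting its vertices lowers the genus. So $G$ is $h$-nearly embeddable in genus $g-1$, and Proposition 16 applies.

Otherwise, orient the faces consistently. For a set $S$ of faces, let $\partial S$ be the sum of their boundaries. This circulation is supported on the cut of $S$ in the dual graph. Call $S$ light if this cut has at most $h$ edges. If $\theta$ is $(\mathbb Z,h)$-closed, then $\theta^\top\partial S\in\mathbb Z$ for all light sets, and hence for all classes $S$ by Lemma 6.

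The vectors $\partial S$ of the classes are the rows of the incidence matrix of a digraph. By total unimodularity there is an integral $p$ with $\lfloor\theta\rfloor\le p\le\lceil\theta\rceil$ and $p^\top\partial S=\theta^\top\partial S$ for all classes. Every cycle with at most $h$ arcs bounds a light set, which is a union of classes. So $\theta-p$ is an $h$-closed lift of norm at most 1.

Now let $G$ be embedded in a non-orientable surface, and let $\theta$ be $L$-closed. Pull $\theta/2$ back to the preimage of $G$ in the orientable double cover. It is still $L$-closed; this is where $\Lambda=\{0\}$ is needed. For large $L$, it has a bounded, strict, $2h$-closed lift $\tilde\xi$. Put $\xi_a:=\tilde\xi_{a'}+\tilde\xi_{a''}$, where $a',a''$ are the preimages of $a$. Then $\xi\equiv\theta$. The preimage of a closed walk with at most $h$ arcs consists of one or two closed walks with at most $2h$ arcs, so $\xi$ is $h$-closed. ◀

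**Proof of Theorem 10.** Choose a non-planar graph outside $\mathcal G$, projective-planar if $\Lambda=\mathbb Z$. If the given omitted graph is planar, add a disjoint $K_5$ to it. There are only finitely many surfaces in which the chosen graph does not embed, and for $\Lambda=\mathbb Z$ they are all orientable. So $\mathcal G$ is $\Lambda$-tame by Theorem 3, Lemma 15, and Propositions 16 and 17.

Take $b\ge1$ from Theorem 4, take $L,B$ for $h=2b+1$, and put $D:=1/(4L)$ and $C_0:=6bB/D$. Let $H$ be the spanning subgraph of arcs with $\lambda_a\le D$, and partition it by Theorem 4. The quotient lies in $\mathcal G$. Lemma 13 gives a lift $\xi$ of $\theta|_H$ that is $bB$-exact on every path and every cycle of length at most $D$.

Thus $\xi$ sums to zero on cycles of length at most $D$. A cycle of $H$ of length $l>D$ splits greedily into at most $3l/D$ paths of length at most $D$. So the sum of $\xi$ along it has absolute value at most $C_0l$.

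Give each arc of $H$ the cost $C_0\lambda_a-\xi_a$ forward and $C_0\lambda_a+\xi_a$ backward. There are no negative cycles, so there is a potential $\varphi$ with $|\xi+\delta\varphi|\le C_0\lambda$ on $H$. Write $\xi+\delta\varphi\equiv\theta+\delta g$ on $H$. On each remaining arc, choose a value in $[-\frac12,\frac12]$ congruent to $(\theta+\delta g)_a$. These arcs have $C_0\lambda_a>1$, so we obtain the required lift. ◀

### 3.4 Planar Networks

The explicit constants come from the theorem of Lovász, Thomassen, Wu and Zhang [18] on modulo orientations. We need the following consequence, which is derived in the appendix. Here $d(S)$ is the number of edges leaving $S$. A *$\beta$-orientation* is an orientation in which outdegree minus indegree is congruent to $\beta(v)$ modulo $k$ at every vertex $v$.

▶ **Lemma 18.** *Let $k\ge3$ be odd, let $H$ be a multigraph with even degrees, and let $\beta\colon V(H)\to\mathbb Z_k$ sum to zero on every set $S$ with $d(S)<3k-3$. Then $H$ has a $\beta$-orientation.*

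**Proof of Theorem 9.** We show that Theorem 10 holds for plane graphs with $\Lambda=\mathbb Z$ and $C_0=\frac32$. Then (1) gives 3-roundability, and $x'=x^1$ is the required single vector. The lower bound is Example 20.

Give the dual graph the capacities $\lambda$ and the threshold 1. By Lemma 6, the numbers $\phi(f):=\theta^\top\partial f$ have an integer sum on every class of faces. For odd $k\ge3$, choose integers $\beta(f)$ with $|\beta(f)-k\phi(f)|\le1$ that have the same class sums as $k\phi$.

Replace the dual edge of each arc $a$ by $2\lceil3k\lambda_a/2\rceil$ parallel edges. A set with fewer than $3k-3$ leaving edges is light, so $\beta$ sums to a multiple of $k$ on it. Lemma 18 yields a $2\beta$-orientation. Its net flow across $a$ is an even number $2n_a$, where $|n_a|\le3k\lambda_a/2+1$. As $k$ is odd, $n^\top\partial f\equiv\beta(f)\pmod k$.

Hence $(n/k)^\top\partial f-\phi(f)$ is within $1/k$ of an integer, for every face $f$. Let $\xi$ be a limit point of the vectors $n/k$ as $k\to\infty$. Then $|\xi|\le\frac32\lambda$. Since the face boundaries generate all circulations, $\xi$ is a lift of $\theta$. ◀

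For the special case of circular colorings of signed planar graphs, a recent preprint of Naserasr [21] obtains the bound that corresponds to the constant 1.

### 3.5 Examples

For a graph $G$ and an integer $q\ge2$, let $I_q(G)$ be the instance with $T=2q$ and bounds $[q-1,q+1]$ on every arc. Let $x^*=(q,\dots,q)$.

▶ **Lemma 19.** *If $G$ has no odd cycle with fewer than $q$ arcs, then $x^*\in P_{\rm flip}$. If $G$ has no cycle with fewer than $2qk$ arcs, then $x^*\in P^{(k)}$.*

**Proof.** Let $\gamma\ne0$ be a circulation. If $\|\gamma\|_1$ is even, then $\gamma^\top x^*\in T\mathbb Z$. Otherwise the support of $\gamma$ contains an odd cycle, so $\|\gamma\|_1\ge q$. The two points $x^*\pm(q/\|\gamma\|_1)\operatorname{sign}(\gamma)$ then lie in $P_{\rm LP}$ and satisfy $\gamma^\top x\in T\mathbb Z$.

For the second statement, we show by induction on $i\le k$ that $P^{(i)}$ contains the box of radius $1-i/k$ around $x^*$. For $x$ in this box and $i\ge1$, the segment between $x\pm\operatorname{sign}(\gamma)/k$ lies in the previous box. Since $\|\gamma\|_1/k\ge T$, each half of the segment contains a point $x'$ with $\gamma^\top x'\in T\mathbb Z$. ◀

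▶ **Example 20** (Subdivided wheels). Let $q\ge3$ be odd. Let $G$ be a wheel with $q$ rim arcs whose spokes are paths of $(q-1)/2$ arcs, a standard example in circular coloring. Its girth is $q$, so $x^*\in P_{\rm flip}$ for $I_q(G)$.

For periodic $x'$, the sum of $x'-x^*$ around each of the $q$ inner faces is an odd multiple of $q$. As $q$ is odd, two neighboring faces have sums of the same sign. Their union is bounded by $q+1$ arcs, so one of these has $|x'_a-x^*_a|\ge 2q/(q+1)=\frac q{q+1}s_a$. This completes the proof of Theorem 9.

▶ **Example 21** (Projective grids). This is the parity obstruction of Youngs [25]. Let $q>2+4C$. In the grid $\{0,\dots,q\}\times\{0,\dots,q+1\}$, identify boundary vertices and edges under the point reflection $(i,j)\mapsto(q-i,q+1-j)$. The resulting graph $G$ is projective-planar.

A closed walk in $G$ consists of grid walks, linked by jumps between opposite boundary points. Each jump changes the parity of $i+j$, so an odd closed walk has an odd number of jumps. Reflecting every second piece gives a grid walk between opposite boundary points, which has at least $q$ arcs. Hence $x^*\in P_{\rm flip}$ for $I_q(G)$.

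Suppose that $x'$ is periodic and that $e:=x'-x^*$ satisfies $\|e\|_\infty\le1+2C$. Around each square, $e$ sums to a multiple of $T$ of absolute value at most $4+8C<T$, hence to zero. Adding all squares gives $2e(W)=0$, where $W$ is the closed walk along half of the boundary. But $W$ has $2q+1$ arcs, so $x'(W)=x^*(W)$ is an odd multiple of $q$, a contradiction. Thus $P^C_{\rm IP}=\emptyset$, which proves Theorem 8(c).

▶ **Example 22** (Large girth). Let $q\ge2+2C$. By Erdős [7], there is a connected graph $G$ of girth at least $2qk$ and chromatic number greater than $2q$. For $I_q(G)$, Lemma 19 gives $P^{(k)}\ne\emptyset$. A periodic vector within the widened bounds has entries in $[1,T-1]$, so rounding down its timetable would color $G$ with $2q$ colors. This proves Theorem 8(d).

## 4 Rounding in Polynomial Time

The proof of Theorem 8(a) uses only a small part of $P^{(2)}$, and this part can be handled without separating any inequalities. In the following, $T$ and the bounds are encoded in binary.

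▶ **Theorem 23.** *For every proper minor-closed class there are a constant $C$ and a polynomial-time algorithm that, given an instance on a network of the class, either correctly reports infeasibility or returns a periodic $x'$ with $\ell-Cs\le x'\le u+Cs$ and $w^\top x'\le w^\top x$ for all feasible tensions $x$.*

*On general networks, for every fixed $C$, it is NP-hard to distinguish $P_{\rm IP}\neq\emptyset$ from $P^C_{\rm IP}=\emptyset$.*

**Proof.** For each $v\in V$, compute a shortest path tree for the lengths $s$. For $a=ij$, let $W_{v,a}$ run along this tree from $v$ to $i$, through $a$, and back to $v$. Let $\mathcal W$ be the set of those walks $W_{v,a}$ that have length less than $T$. As a circulation, any closed walk through $v$ is a signed sum of walks $W_{v,a}$ that are no longer than itself. So $\mathcal W$ generates all closed walks of length less than $T$.

For $W\in\mathcal W$, the range of $x(W)$ over $P_{\rm LP}$ contains at most one multiple $Tz_W$ of $T$. If it contains none, the instance is infeasible. Otherwise, solve the following two problems in polynomial time:
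$$\text{find }p\in\mathbb Z^A\text{ with }p(W)=z_W\text{ for all }W\in\mathcal W,$$
$$\min\{w^\top x\mid x\in P_{\rm LP},\ x(W)=Tz_W\text{ for all }W\in\mathcal W\}.$$
A feasible tension $\delta\pi+Tp$ gives a solution to both, so we report infeasibility if either has none. Otherwise, for an optimal $x$, the vector $\theta:=x/T-p$ satisfies the hypothesis of Theorem 10 with $\Lambda=\{0\}$ and $\lambda=s/T$.

The proof of that theorem is a polynomial-time construction for a fixed class. Shortcut partitions [3], near-embeddings [4], the colorings of Theorem 5 [2], surface embeddings [19] and tree-decompositions of bounded width [1] can all be computed in polynomial time. For $\Lambda=\{0\}$, any finite list of surfaces serves in Theorem 3. The recursion on the genus has bounded depth, and the appendix gives a polynomial procedure for Lemma 14. The other steps use shortest paths, Gomory–Hu trees and flows. Apart from one halving, the entries of $\theta$ are only added, compared and rounded.

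Scale $w$ to be integral, take $C_0$ integral, and choose a power of two $n>C_0w^\top s$. The vectors $x^1,\dots,x^n$ from (1) have mean cost less than $w^\top x+1$. By telescoping, the mean cost over any interval of indices is determined by two lifts. So bisection finds a $j$ with $w^\top x^j<w^\top x+1$ after computing $O(\log n)$ lifts.

Finally, let $C:=2C_0$, and minimize the cost over all vectors $x^j+\delta\pi$ within the widened bounds. By total unimodularity, the minimum is an integer. So is the optimal value of the original instance, if it is feasible, and that value is at least $w^\top x$. The minimizer is therefore as required.

For hardness, fix an odd $q\ge3+6C$. Krokhin and Opršal [12] showed that it is NP-hard to distinguish graphs with a homomorphism to the $q$-cycle from graphs that are not 3-colorable. Adding bridges, we may assume that the graph $G$ is connected. In the first case, assigning the time $i(q+1)\bmod 2q$ to the vertices mapped to $i$ makes $I_q(G)$ feasible. Conversely, a periodic vector within the widened bounds has entries in $[T/3,2T/3]$, so its timetable gives the 3-coloring $\lfloor3\pi/T\rfloor$. ◀

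Flipping arcs explains why both bounds are widened. Add to an instance the flipped copy of every arc, with bounds $[-u_a,-\ell_a]$. If $(1+2C)s_a<T$ for all $a$, then raising only the upper bounds by $Cs$ creates no new timetable.

## 5 Conclusion

Up to a constant widening of the activity intervals, the second split closure describes the PESP polytope on every proper minor-closed class. The flip inequalities already do so exactly when the class omits a projective-planar graph. The proof also shows what is needed from the second round: it suffices that the offsets forced on short cycles are consistent over the integers.

The guarantees say most about activities whose spans are small compared with the period. An activity with $(1+2C)s_a\ge T$ is no longer constrained after widening. Since lower bounds may be undercut, Theorem 23 is not a multiplicative approximation of the weighted slack. It remains open whether the planar constant $\frac32$ can be lowered to 1, and how the best constant for $K_r$-minor-free networks grows with $r$.

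## A Appendix

**Proof of Lemma 14.** Adjacency and paths refer to $H$, and distances to $G$. Call a path *small* if its diameter is at most $D$. Root a tree-decomposition of $H$ with bags of size at most $k$. For a connected set $X$, let $\operatorname{top}(X)$ be the bag nearest to the root that meets $X$.

We build the parts recursively. A call receives a component $X$ of the unassigned vertices and a list of parts, oldest first, that includes all parts adjacent to $X$. We start with the components of $H$ and empty lists. A call does one of two things.

1. If every listed part is adjacent to $X$, choose $v\in X\cap\operatorname{top}(X)$. Create the part $\{v\}$ with *center* $v$, and append it to the list.
2. Otherwise, choose a listed part $U$ not adjacent to $X$. Consider the paths in $X$ that start at a neighbor of a listed part younger than $U$ and stay within distance $D$ of their first vertex. Let $F$ be the set of vertices on these paths. Add each component of $H[F]$ to the oldest adjacent listed part that is younger than $U$. Delete $U$ from the list.

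It then recurses on the components of the unassigned rest of $X$, each with its own copy of the list. Different branches work on non-adjacent sets and do not interfere. Every call assigns a vertex or shortens the list, and $F$ is found by one graph search per starting vertex. So the procedure ends in polynomial time, with connected parts.

*The list has at most $k$ entries.* In case 1, a listed part has its center in $\operatorname{top}(X)$ or in an ancestor of this bag. Being adjacent to $X$, it also meets a bag in the subtree at $\operatorname{top}(X)$. As it is connected, it meets $\operatorname{top}(X)$. So does the new part, and the parts are disjoint.

*Diameters.* Put $\rho_k:=0$ and $\rho_j:=\sum_{i=j+1}^k(\rho_i+2D+3)$. Follow one chain of calls, and count only the vertices assigned in this chain. We claim that the part in position $j$ has diameter at most $\rho_j$. New parts satisfy this, and positions never increase.

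When a part grows, it moves from some position $j+1$ to $j$. Each added vertex is within distance $D+1$ of a listed part that is younger than $U$ and adjacent to its component of $H[F]$. By the choice of the oldest such part, its previous position is at least $j+1$. The enlarged part is thus connected and covered by sets of diameters at most $\rho_i+2D+2$ for $i>j$, which proves the claim. Every vertex is therefore within distance $\rho_1$ of its center, and we take $D':=2\rho_1$.

*Distances in the quotient.* Say that a final part $U$ *threatens* a vertex $y$ if some small path from $U$ to $y$ meets no part created before $U$. Let $X_U$ be the set of the call that created $U$. Then $U\subseteq X_U$, and all neighbors of $X_U$ lie in older parts. So $y\in X_U$, and $U$ enters the list in the chain of calls leading to $y$.

Suppose that $U$ is deleted in a call with $y\in X$. The path enters $X$ for the last time from a listed part. This part is not $U$, which is not adjacent to $X$, so it is younger than $U$. Hence $y\in F$, and $y$ is assigned in this very call. Thus every part threatening $y$ is on the list during the call that assigns $y$, and there are at most $k$ such parts.

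Given a small path, take the oldest part meeting it. Remove the stretch from the first to the last vertex in this part, and recurse on the at most two remaining subpaths. The parts chosen along a branch of this recursion are distinct, and they all threaten any vertex of its last subpath. So the depth is at most $k$. Fewer than $2^k$ parts are chosen, and they form a walk in the quotient between the ends of the path. ◀

**Proof of Lemma 15.** Fix $h$, put $\bar r:=4^{k^2}h$, and let $d$ be the distance in $G$. For non-adjacent $v,v'$ in a common adhesion set with $d(v,v')\le\bar r$, add an arc of length $d(v,v')$. Extend $\theta$ to it by summing along a shortest path. Original arcs have length 1, and $|W|$ denotes the length of a walk.

In the enlarged graph, each bag $X$ induces a spanning subgraph $G_X$ of its torso. If $\theta$ is $(\Lambda,\bar rL)$-closed on $G$, it is $(\Lambda,L)$-closed on each $G_X$. For suitable $L$ and $B$, we thus obtain strict $(4\bar r+1)$-closed lifts $\xi_X$ on $G_X$ with $\|\xi_X\|_\infty\le B$.

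Put $M:=6B+4$ and root the decomposition. From the root downwards, we construct potentials $\varphi_X$ such that $\xi'_X:=\xi_X+\delta\varphi_X$ has the following properties.

- On each arc, $|\xi'_X|$ is at most $M$ times the length.
- If $Y$ is the parent of $X$ and $S=X\cap Y$, then $\varphi_X\equiv\varphi_Y$ on $S$, and $\xi'_X=\xi'_Y$ on the arcs within $S$ of length at most $h$.

At the root, take $\varphi_X=0$. For another bag, $S$ has fewer than $k^2$ pairs. So there is an $r\in[h,\bar r]$ such that no distance within $S$ lies in $(r,4r]$. Then $d\le r$ is an equivalence relation on $S$, whose classes are cliques of both $G_X$ and $G_Y$.

On each class, $\xi'_Y-\xi_X$ vanishes around triangles and is congruent to $\delta\varphi_Y$. It therefore equals $\delta\varphi$ for a function $\varphi\equiv\varphi_Y$ with $|\varphi|\le1+Mr+B$. Every walk $W$ in $G_X$ from $v\in S$ to $v'\in S$ satisfies
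$$\varphi(v')-\varphi(v)+\xi_X(W)\le M|W|.\tag{2}$$
Indeed, if $|W|\le4r$, then $v$ and $v'$ lie in one class. Since $\xi_X$ is $(4r+1)$-closed, the left side equals $\xi'_Y(vv')\le Md(v,v')$, or zero if $v=v'$. If $|W|>4r$, the left side is at most $2(1+Mr+B)+B|W|\le M|W|$.

Define $\varphi_X(v')$ as the minimum of $\varphi(v)+M|W|-\xi_X(W)$ over all $v\in S$ and all walks $W$ in $G_X$ from $v$ to $v'$. On components that miss $S$, put $\varphi_X=0$. By (2), $\varphi_X$ extends $\varphi$, which gives the second property. Appending one arc to a minimizing walk gives the first.

The vectors $\xi'_X$ now define one vector $\xi$ on all arcs of length at most $h$, and the $\varphi_X$ define one function modulo 1. So $\xi|_G$ is a lift of $\theta$ of norm at most $M$.

It remains to show that $\xi(W)=0$ for closed walks in the enlarged graph with $|W|\le h$. We use induction on the number of arcs. The claim holds if $W$ lies in a bag. Otherwise, two vertices of $W$ share no bag, and some adhesion set containing neither of them separates them. Then two visits $v,v'$ to this adhesion set split $W$ into two walks, each with at least two arcs and of length at least $d(v,v')$. Close both by the arc between $v$ and $v'$, unless $v=v'$. This gives two closed walks of length at most $h$ with fewer arcs, whose sums add up to $\xi(W)$. ◀

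**Proof of Lemma 18.** Loops may be ignored. Let $\tau(S)$ be the even integer in $[-(k-1),k-1]$ that is congruent to $\sum_{v\in S}\beta(v)$ modulo $k$. For multigraphs with even degrees, [18, Theorem 3.1] gives the following.

> Let $H$ have at least three vertices, and let $\beta$ sum to zero. Suppose that $d(z_0)\le2k-2+|\tau(z_0)|$ for a vertex $z_0$, and that $d(S)\ge2k-2+|\tau(S)|$ for all nonempty $S\subsetneq V(H)\setminus\{z_0\}$. Then every orientation of the edges at $z_0$ that attains $\beta(z_0)$ extends to a $\beta$-orientation.

We use induction on the number of vertices, as in the usual passage from edge-connectivity to odd-edge-connectivity. The case of one vertex is trivial.

Suppose that $d(v)<3k-3$ for some vertex $v$. Then $\beta(v)=0$. Since all degrees are even, the edges at $v$ can be split off in pairs while preserving the local edge-connectivities among the other vertices [17]. This preserves the remaining classes for the threshold $3k-3$. By Lemma 6, the new graph satisfies the hypothesis, and its $\beta$-orientation gives one of $H$.

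Otherwise, choose an inclusion-minimal nonempty set $S$ with $d(S)<2k-2+|\tau(S)|$. It exists because $V(H)$ qualifies. It has at least two vertices because $|\tau|\le k-1$. Contracting $S$ preserves the hypothesis, so induction orients all edges not inside $S$. Now identify the complement of $S$ to a vertex $z_0$, or add an isolated $z_0$ if the complement is empty. By the minimality of $S$, the quoted theorem applies and orients the edges inside $S$. ◀
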